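# Normalized Linear Encoders In Contrastive Learning: The Cost Of Matching Both Conditionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baptista, Stuart and Tran view contrastive learning as the fitting of a tilted product measure, and solve the problem for Gaussian data with unnormalized linear encoders. Their inner-product tilting recovers the two conditional means but neither covariance, and their squared-distance tilting recovers one conditional. We ask whether one pair of linear encoders can recover both conditionals, with which alignment metric, and at what embedding dimension.

We show that the ordinary normalized cosine does so. Its Kullback–Leibler error stays bounded as the data dimension $n$ grows, whereas both unnormalized tiltings have error of order $n$. The embedding dimension must typically be twice the number of nonzero canonical correlations. We identify the sharp threshold and prove that no rotation-invariant alignment metric can lower it. We also determine the structure of all nearly optimal normalized encoders. Finally, we give an exact criterion for when the cosine model can match the joint distribution to leading order. When it fails, the optimal conditional error is bounded while the optimal joint error is of order $n$.

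## 1 Introduction

Contrastive learning, as it is usually implemented, compares embeddings after projecting them onto the unit sphere [12]. This paper determines the effect of that projection for Gaussian data and linear encoders. Subsection 1.1 poses the question and Subsection 1.2 illustrates the answer. Subsection 1.3 lists the contributions, Subsection 1.4 discusses earlier work, and Subsection 1.5 fixes notation.

### 1.1 Context

In the framework of [1], two encoders and an alignment metric define a probability model for a pair $(u,v)$, and the standard loss measures the error in its two conditionals. The Gaussian theory in [1, Section 5] omits normalization, so that the model remains Gaussian. Neither of the metrics analyzed there matches both conditionals. Normalized encoders are examined there in a two-dimensional numerical example.

This leaves a natural question. *Is the failure caused by the linearity of the encoders, by the metric, or by the size of the latent space?*

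### 1.2 Illustrative Examples

**A Signal and Its Blurred Observation.** Let $u$ and $\eta$ be independent white noises on a periodic grid of $n$ points, and let $v_j=u_j+u_{j+1}+\eta_j$. The optimal inner-product model of [1] has conditional error about $0.20\,n$. With normalization, $n$ latent dimensions give bounded error in one conditional, and $2n$ give bounded error in both. With $1.99\,n$ dimensions, every rotation-invariant metric has two-sided error of order $n$. The joint error of the cosine model is of order $n$ at every embedding dimension.

**Two Groups of Features.** Let half of the canonical correlations equal $0.2$ and half equal $0.4$. Then $3n/2$ latent dimensions are needed, and the cosine model matches both conditionals and the joint distribution to leading order. If $0.4$ is replaced by $0.95$, the conditionals can still be matched but the joint distribution cannot.

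### 1.3 Contributions and Paper Overview

- **(C1)** We construct normalized linear encoders whose error in both conditionals is bounded independently of the dimension.
- **(C2)** We show that their embedding dimension is asymptotically minimal among all rotation-invariant alignment metrics.
- **(C3)** We show that all nearly optimal normalized encoders have the same Gram matrices, up to scaling and one parameter.
- **(C4)** We determine exactly when the cosine model can also match the joint distribution to leading order.

Section 2 sets up the problem. Section 3 addresses (C1), Section 4 addresses (C2) and (C3), and Section 5 addresses (C4). The proofs are in the appendices.

### 1.4 Literature Review

The closest work is [1]. Linear multimodal contrastive learning is also related to the singular value decomposition in [11].

For nonlinear encoders, [14] proves universal approximation by normalized models, and [8] gives approximation rates and realizes rank-$D$ scores by cosines in dimension $D+2$. For Gaussian data with $K$ correlated directions, [4] represents the exact score using nonlinear features in dimension $K+2$, or a learned quadratic critic in dimension $K$. These results alter the encoders or give up rotation invariance. We retain both linearity and invariance, and find a different threshold.

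The one-sided loss is closely related to the rates achieved in mismatched decoding [10]. When all canonical correlations are equal, it is classical that angular information suffices to leading order [13, 7]. Our comparison with a constant-power channel in Appendix A is borrowed from that tradition. The dimension threshold and the failure of the joint model arise only for unequal correlations.

Separation of the modalities in trained models is documented in [9]. That conditional likelihoods can miss global errors is studied in [6]. The criterion in Section 5 is a supporting-line condition of the kind that governs equivalence of ensembles [3].

### 1.5 Notation

The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The Kullback–Leibler divergence is $\mathsf D_{\mathsf{kl}}$, and $\varphi$ is the standard Gaussian density. Limits are taken as $n\to\infty$, with dependence on $n$ suppressed. The symbols $o_P$ and $O_P$ denote orders in probability. Positive constants $C,c_0$ may change from line to line.

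## 2 Gaussian Setting

Canonical correlation analysis reduces any nondegenerate centered Gaussian pair to the form below, after padding the smaller vector with independent coordinates. Padding only enlarges the class of encoders, and our constructions ignore the added coordinates.

**Data Assumption 2.1.** The law $\mu$ of $(u,v)\in\mathbb R^n\times\mathbb R^n$ is centered Gaussian, with standard marginals $\mu_u,\mu_v$ and $\mathbb E\,uv^\top=\Sigma=\operatorname{diag}(\sigma_i)$. The $\sigma_i$ lie in the support of a probability measure $\pi\ne\delta_0$, compactly supported in $[0,1)$, and their empirical law converges weakly to $\pi$. Put $\sigma_*=\inf(\operatorname{supp}\pi\setminus\{0\})$. The proportions of the $\sigma_i$ equal to $0$ and to $\sigma_*$ tend to $\pi(\{0\})$ and $\pi(\{\sigma_*\})$.

Write $s=\sigma^2/(1-\sigma^2)$, with $s/\sigma=0$ at $\sigma=0$, and let $\bar s$ be the maximum of $s$ on $\operatorname{supp}\pi$. Define
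$$S=\operatorname{diag}(s_i),\quad A^*=\operatorname{diag}(s_i/\sigma_i),\quad D=I-\Sigma^2,\quad T=\operatorname{Tr}S,\quad \mathcal I=-\tfrac12\log\det D .$$
Then $\mu_{u|v}=\mathcal N(\Sigma v,D)$, $D^{-1}=I+S$, $(I+S)\Sigma=A^*$, and
$$\log\frac{d\mu}{d(\mu_u\otimes\mu_v)}=\mathcal I+u^\top A^*v-\tfrac12u^\top Su-\tfrac12v^\top Sv. \tag{2.1}$$

Given encoders $G,H\in\mathbb R^{n_e\times n}$, we consider tiltings $\nu\propto e^{f}\,\mu_u\otimes\mu_v$ with
$$f(u,v)=F\bigl(\langle Gu,Hv\rangle,\,|Gu|^2,\,|Hv|^2\bigr).$$
Here $F:\mathbb R^3\to\mathbb R$ is any measurable function, and it may depend on $n$. We call these *invariant tiltings*, since they arise from the alignment metrics unchanged by orthogonal maps of the latent space. They include all the tiltings in [1]. A *cosine tilting* has $G,H\neq0$, a temperature $\tau>0$, and
$$f(u,v)=\frac{\langle Gu,Hv\rangle}{\tau\,|Gu|\,|Hv|}.$$

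The conditional $\nu_{u|v}$ is $e^f\mu_u/Z(v)$, where $Z(v)=\int e^f\,d\mu_u$, and $\nu_{v|u}$ is defined symmetrically. Put
$$\mathsf J_u=\mathbb E\,\mathsf D_{\mathsf{kl}}(\mu_{u|v}\|\nu_{u|v}),\qquad \mathsf J_v=\mathbb E\,\mathsf D_{\mathsf{kl}}(\mu_{v|u}\|\nu_{v|u}).$$

**Optimization Problem 2.2.** Minimize $\mathsf J_{\mathsf{cond}}=\frac12(\mathsf J_u+\mathsf J_v)$.

**Optimization Problem 2.3.** Minimize $\mathsf J_{\mathsf{joint}}=\mathsf D_{\mathsf{kl}}(\mu\|\nu)$.

An objective is infinite if the measures it involves cannot be normalized. Up to an additive constant, $\mathsf J_{\mathsf{cond}}$ is the population CLIP loss [1]. The chain rule gives
$$\mathsf J_{\mathsf{joint}}=\mathsf J_{\mathsf{cond}}+\tfrac12\mathsf D_{\mathsf{kl}}(\mu_u\|\nu_u)+\tfrac12\mathsf D_{\mathsf{kl}}(\mu_v\|\nu_v). \tag{2.2}$$
For the unnormalized inner product, [1, Subsection 5.1] yields $\min\mathsf J_{\mathsf{cond}}=\mathcal I-\frac12\operatorname{Tr}\Sigma^2$, which is of order $n$.

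## 3 Normalized Cosine: Conditional Loss

Let $n_1$ be the number of nonzero $\sigma_i$, and let $\sigma_{\min}$ be the smallest of them. Let $n_2$ be $2n_1$ minus the multiplicity of $\sigma_{\min}$. Given $0<\kappa\le\sigma_{\min}$ and orthonormal vectors $e_i,e_i'$, define
$$Gu=\sum_{\sigma_i>0}\sqrt{s_i}\,u_i\,e_i,\qquad Hv=\sum_{\sigma_i>0}\sqrt{s_i}\,v_i\Bigl(\frac{\kappa}{\sigma_i}\,e_i+\sqrt{1-\frac{\kappa^2}{\sigma_i^2}}\;e_i'\Bigr),\qquad \tau=\frac\kappa T. \tag{3.1}$$
The choice $\kappa=\sigma_{\min}$ uses $n_2$ latent dimensions. Since $G^\top G=H^\top H=S$ and $G^\top H=\kappa A^*$, the resulting cosine tilting is
$$f^*(u,v)=\frac{T\,u^\top A^*v}{\sqrt{(u^\top Su)(v^\top Sv)}}.$$

Under $\mu$, each of the three quadratic forms is close to $T$. Linearizing $f^*$ in them reproduces (2.1) up to a constant, so normalization supplies the quadratic terms missing from the inner product. The next theorem shows that this local agreement controls the whole of each conditional. It is proved in Appendix A.

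**Theorem 3.1.** There is a universal constant $C$ with the following property. Let $s_{\max}=\max_i s_i>0$ and suppose that $T\ge5s_{\max}$. Then
$$\mathsf J_{\mathsf{cond}}(f^*)\le C\bigl(s_{\max}+\sqrt{s_{\max}}\bigr).$$
There is also a cosine tilting with $n_e=n_1$ for which $\mathsf J_u$ satisfies the same bound.

For generative use, one also needs the model to avoid regions that the data avoid. The following corollary, also proved in Appendix A, provides this.

**Corollary 3.2.** Under Data Assumption 2.1, let $\tilde\nu$ be the law of a pair generated by drawing $v\sim\mu_v$ and then $u\sim\nu_{u|v}$, with tilting $f^*$. For any events $\Omega_n$, we have $\mu(\Omega_n)\to0$ if and only if $\tilde\nu(\Omega_n)\to0$. In particular, for deterministic matrices with $\|M\|\le1$, generated pairs satisfy
$$v^\top M(u-\Sigma v)=O_P(\sqrt n),\qquad (u-\Sigma v)^\top M(u-\Sigma v)=\operatorname{Tr}(MD)+O_P(\sqrt n).$$
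The same holds with $u$ and $v$ exchanged.

Thus generated samples exhibit the correct conditional mean and covariance in both directions.

**Remark 3.3.** The bounded error cannot be improved to $o(1)$. Under any cosine tilting, the generated $|u|$ is independent of $v$ and has the correct law. Hence $\mathsf J_u$ is at least the mutual information of $|u|$ and $|v|$. By the central limit theorem and lower semicontinuity, $\liminf\mathsf J_u\ge-\frac12\log\bigl(1-(\int\sigma^2d\pi)^2\bigr)>0$.

## 4 General Tiltings: The Embedding Dimension

Data Assumption 2.1 is in force from now on. Define
$$\alpha_1=\pi\bigl((0,1)\bigr),\qquad \alpha_2=2\alpha_1-\pi\bigl(\{\sigma_*\}\setminus\{0\}\bigr).$$
Then $n_j\le\alpha_jn+o(n)$ for $j=1,2$, and $\alpha_2=2$ whenever $\pi$ has no atoms. The results of this section are proved in Appendix B.

**Theorem 4.1.** Let $\alpha<\alpha_2$. There is $c_0>0$ such that, for all large $n$, every invariant tilting with $n_e\le\alpha n$ has $\mathsf J_{\mathsf{cond}}\ge c_0n$. If $\alpha<\alpha_1$, the same holds for $\mathsf J_u$.

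The optimal conditional error therefore drops from order $n$ to at most order one as $n_e/n$ crosses $\alpha_2$. The cosine already attains this threshold.

Above the threshold, the next theorem applies to every cosine tilting within $o(n)$ of optimality.

**Theorem 4.2.** Consider cosine tiltings, of any embedding dimension, with $\mathsf J_{\mathsf{cond}}=o(n)$, and put $\kappa=\tau T$. After multiplying $G$ and $H$ by positive scalars,
$$\|G^\top G-S\|_1+\|H^\top H-S\|_1+\|\kappa^{-1}G^\top H-A^*\|_1=o(n).$$
The cosine similarity of a matched pair is $\kappa(1+o_P(1))$, and $\limsup\kappa\le\sigma_*$.

Each encoder thus needs only $\alpha_1n$ directions, yet together they must span at least $\alpha_2n-o(n)$. Unequal correlations force the modalities into different subspaces. Moreover, the *weakest* correlation bounds the similarity of matched pairs. If $\sigma_*=0$, matched embeddings must be asymptotically orthogonal.

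**Remark 4.3.** With the encoders (3.1), the invariant tilting $\kappa^{-1}\langle Gu,Hv\rangle-\frac12|Gu|^2-\frac12|Hv|^2$ gives $\nu=\mu$ exactly. The squared-distance tilting of [1] corresponds to the inadmissible value $\kappa=1$. It has $\mathsf J_{\mathsf{cond}}\ge c_0n$ at every embedding dimension; see Appendix B.

## 5 Normalized Cosine: Joint Loss

Put $t=\int s\,d\pi$ and $\iota=\frac12\int\log(1+s)\,d\pi$, the limits of $T/n$ and $\mathcal I/n$. For $x>0$, define
$$\psi_x(\lambda)=\frac12\int\log\bigl[(1+\lambda xs)^2-\lambda^2s(1+s)\bigr]\,d\pi,\qquad R(x)=\sup_\lambda\psi_x(\lambda).$$
The supremum is over *admissible* $\lambda$, meaning that $\lambda\ge0$ and $\lambda d_x<1$ on $\operatorname{supp}\pi$, where $d_x=s/\sigma-xs$. The bracket factors as $(1-\lambda d_x)(1+\lambda xs+\lambda s/\sigma)$, and $R(1)=\iota$.

**Definition 5.1.** The spectrum $\pi$ is *stable* if $R(x)\ge\iota+t(x-1)$ for all $x>0$.

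The following theorem and proposition are proved in Appendix C.

**Theorem 5.2.** If $\pi$ is stable, then $\mathsf J_{\mathsf{joint}}(f^*)=o(n)$. Otherwise there is $c_0>0$ such that, for all large $n$, every cosine tilting has $\mathsf J_{\mathsf{joint}}\ge c_0n$, whatever its temperature and embedding dimension.

**Proposition 5.3.**

1. The spectrum is stable if its support has only one nonzero point, or if $\bar s\le\min(1/5,\sigma_*)$.
2. The spectrum is unstable if its support contains $\sigma_0>0$ with $t\bigl(\frac1{2\sigma_0}-1\bigr)>\log(1+t/\sigma_0^2)$. In particular, it is unstable if $\sigma_*=0$.

Combining Theorems 3.1 and 5.2 with (2.2) gives the following.

**Corollary 5.4.** Let $\pi$ be unstable and $n_e\ge n_2$. Over cosine tiltings, $\inf\mathsf J_{\mathsf{cond}}=O(1)$, whereas $\inf\mathsf J_{\mathsf{joint}}\ge c_0n$ for large $n$. Any such tilting with $\mathsf J_{\mathsf{cond}}=o(n)$ has a marginal whose error is at least of order $n$.

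## 6 Discussion and Outlook

For Gaussian data, one pair of normalized linear encoders can describe both conditionals, provided that the latent space has room for two distinct subspaces. The resulting model can generate either modality from the other, even when its joint distribution is far from that of the data.

Our results concern linear encoders and population objectives with adjustable temperature. We have not identified the minimizers below the threshold $\alpha_2$, nor decided whether the joint error is bounded for stable spectra. Finite batches and non-Gaussian data also remain to be studied.

## Appendix A: Proofs for the Conditional Loss

The standard facts (D1)–(D3) used below are collected in Appendix D.

**Lemma A.1.** Let $Q=\sum w_ig_i^2$, where the $g_i$ are independent standard Gaussians, $\sum w_i=1$, and $0\le w_i\le w\le1/5$. Then $\mathbb E(Q^{\pm1/2}-1)^2\le Cw$.

*Proof.* We have $|Q^{1/2}-1|\le|Q-1|$, and (D1) gives $\mathbb E(Q-1)^4\le Cw^2$. Concavity of the logarithm gives $\mathbb Ee^{-zQ}\le(1+2z/5)^{-5/2}$ for $z\ge0$. Hence $\mathbb EQ^{-2}=\int_0^\infty z\,\mathbb Ee^{-zQ}dz\le25/3$. The Cauchy–Schwarz inequality completes the proof. ∎

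**Proof of Theorem 3.1.** Put $x=S^{1/2}u$, $\hat x=x/|x|$ and $y=D^{-1/2}v$. Under $\mu$ we have $y=x+N$, with $N$ standard Gaussian and independent of $u$. Moreover,
$$f^*=\gamma\langle\hat x,y\rangle,\qquad\gamma=\gamma(v)=T/\sqrt{v^\top Sv}.$$
Lemma A.1, with $w=s_{\max}/T$, gives
$$\mathbb E(|x|-\sqrt T)^2+\mathbb E(\gamma-\sqrt T)^2\le Cs_{\max}. \tag{A.1}$$

For $g\in\mathbb R$, let $P_g$ be the law under which $u\sim\mu_u$ and $y=g\hat x+N$. Let $p_g$ and $p$ be the densities of $y$ under $P_g$ and $\mu$. Then
$$p_g(y)=\varphi(y)e^{-g^2/2}\int e^{g\langle\hat x,y\rangle}d\mu_u,\qquad L_g:=\frac{dP_g}{d\mu}=\exp\Bigl((g-|x|)\xi-\tfrac12(g-|x|)^2\Bigr),$$
where $\xi=\langle\hat x,y\rangle-|x|$ is standard Gaussian under $\mu$. The measure $\nu_{u|v}$ is the conditional of $P_g$, evaluated at $g=\gamma(v)$. Thus
$$\frac{d\nu_{u|v}}{d\mu_{u|v}}=L_\gamma\,\frac{p}{p_\gamma},\qquad \mathsf J_u=-\mathbb E\log L_\gamma+\mathbb E\log\frac{p_\gamma(y)}{p(y)}. \tag{A.2}$$
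By (A.1) and Cauchy–Schwarz, $\mathbb E|\log L_\gamma|\le C(s_{\max}+\sqrt{s_{\max}})$.

For the last term in (A.2), take an independent $\delta\sim\mathcal N(0,\eta)$. Since $g\mapsto\log p_g(y)+g^2/2$ is convex, Jensen's inequality gives
$$\mathbb E\log\frac{p_\gamma}{p}\le\frac\eta2+\mathbb E\log\frac{p_{\gamma+\delta}}{p}.$$
Each $p_g$ is a probability density, so the last expectation is at most the mutual information of $y$ and $\gamma+\delta$. This is the variational bound of [2]. That information is at most $\frac12\log(1+\operatorname{Var}\gamma/\eta)\le\operatorname{Var}\gamma/(2\eta)$. Taking $\eta=\sqrt{s_{\max}}$ and using (A.1) bounds $\mathsf J_u$. By symmetry $\mathsf J_v=\mathsf J_u$.

For the one-sided statement, discard the coordinates with $\sigma_i=0$. Take $Gu=x$, $Hv=y$ and $\tau^{-2}=T(T+n_1)$. The tilting has the same form as before, with $\gamma=1/(\tau|y|)$. The weights of $|y|^2/(T+n_1)$ are at most $(1+s_{\max})/(T+n_1)\le s_{\max}/T$. So (A.1) holds, and the argument is unchanged. ∎

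Since $f^*=\gamma(|x|+\xi)$, estimate (A.1) also shows, under Data Assumption 2.1, that
$$\mathbb E_\mu f^*=T+O(\sqrt n). \tag{A.3}$$

**Proof of Corollary 3.2.** Because $\mathsf D_{\mathsf{kl}}(\mu\|\tilde\nu)=\mathsf J_u$ is bounded, (D3) gives one implication.

For the other, note that $p_\gamma/p=\mathbb E[L_\gamma|v]$. Hence $\log(p/p_\gamma)\le\mathbb E[\,|\log L_\gamma|\mid v]$, and the right side has bounded mean. Given $\varepsilon>0$, there is therefore a constant $K$ such that the event
$$\{|\gamma-\sqrt T|\le K,\ p/p_\gamma\le K\}$$
has probability at least $1-\varepsilon$. It depends only on $v$, so this holds under $\tilde\nu$ too.

Put $g_\pm=\sqrt T\pm K$. The function $g\mapsto\log L_g+\frac12(g-\sqrt T)^2$ is affine, so $L_\gamma\le e^{K^2/2}(L_{g_+}+L_{g_-})$ on this event. By (A.2),
$$\tilde\nu(\Omega_n)\le\varepsilon+Ke^{K^2/2}\bigl(P_{g_+}(\Omega_n)+P_{g_-}(\Omega_n)\bigr).$$
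The divergences $\mathsf D_{\mathsf{kl}}(P_{g_\pm}\|\mu)=\frac12\mathbb E(|x|-g_\pm)^2$ are bounded. If $\mu(\Omega_n)\to0$, then (D3) gives $\limsup\tilde\nu(\Omega_n)\le\varepsilon$.

The two estimates in the corollary hold under $\mu$ by (D1), and hence under $\tilde\nu$. ∎

## Appendix B: Proofs for the Embedding Dimension

For sequences of matrices, write $X\approx Y$ if, for each $\varepsilon>0$, only $o(n)$ singular values of $X-Y$ exceed $\varepsilon$. Equivalently, $\|\Pi(X-Y)\|=o(1)$ for some orthogonal projection $\Pi$ of corank $o(n)$.

This relation holds if $X-Y$ has rank $o(n)$, or if $\|X-Y\|_F^2=o(n)$. It is preserved by sums and by multiplication by bounded matrices. For symmetric matrices it preserves the limiting spectral distribution, by Weyl's inequalities. Since $\pi\ne\delta_0$, we have $S\not\approx0$ and $A^*\not\approx0$. All arguments below apply equally along subsequences.

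The main step shows that a nonlinear $F$ cannot compensate for incorrect quadratic statistics.

**Proposition B.1.** Let $B\succeq0$ and $f(u,v)=F(u^\top Av,u^\top Bu,v)$, with $F$ measurable. If $\mathsf J_u=o(n)$, there are scalar sequences $\lambda,\lambda'$ with $\lambda B\approx S$ and $\lambda'A\approx A^*$.

*Proof.* We resample most coordinates of $u$, and use the remaining few to restore its score exactly.

*Step 1: setup.* Put $k=\lfloor n^{2/3}\rfloor$, and let $E$ be spanned by the $k$ leading eigenvectors of $B$. Rescale $B$ so that its $k$th eigenvalue is $1$, unless that eigenvalue vanishes. Let $B_\perp$ equal $B$ on $E^\perp$ and zero on $E$, so that $\|B_\perp\|\le1$.

Fix a deterministic $v=v_n$. Write $m=\Sigma v$, $P=\mathcal N(m,D)$ and $Q=\mu_u$. By the Markov and Chebyshev inequalities, we may choose $v$ so that
$$\mathsf D_{\mathsf{kl}}(P\|\nu_{u|v})=o(n),\qquad|v|^2=O(n),\qquad m^\top B_\perp m=\operatorname{Tr}(B_\perp\Sigma^2)+O(\sqrt n). \tag{B.1}$$
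With suitable constants, these conditions hold with probability at least $0.9$.

Let $w=Av$ and $W=(E+\mathbb Rw)^\perp$. Decompose $\mathbb R^n=E\oplus L\oplus W$ orthogonally, with $\dim L\le1$, and write $u=z+\ell+\omega$ accordingly. Subscripts denote projections and marginals. On $W$, define
$$h(\omega)=(m_L+\omega)^\top B_\perp(m_L+\omega),\qquad q\propto e^{-\lambda h/2}Q_W .$$
By (B.1), $\mathbb E_Ph=\operatorname{Tr}B_\perp+O(\sqrt n)$. Also $\mathbb E_Qh\ge\operatorname{Tr}B_\perp-1$.

If $\mathbb E_Qh\le\mathbb E_Ph$, take $\lambda=0$. Otherwise choose $\lambda>0$ with $\mathbb E_qh=\mathbb E_Ph$, which is possible because $\mathbb E_qh\to\inf h<\mathbb E_Ph$ as $\lambda\to\infty$. In both cases $\mathbb E_qh-\mathbb E_Ph=O(\sqrt n)$, and
$$\mathsf D_{\mathsf{kl}}(P_W\|Q_W)=\mathsf D_{\mathsf{kl}}(P_W\|q)+\mathsf D_{\mathsf{kl}}(q\|Q_W). \tag{B.2}$$
The Gaussian $q$ has covariance at most $I$. By (B.2), its mean $m_q$ has norm $O(\sqrt n)$.

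*Step 2: $\mathsf D_{\mathsf{kl}}(P_W\|q)=o(n)$.* Draw $u\sim P$ and, independently, $\omega'\sim q$. By (D1),
$$\Delta:=(\ell+\omega)^\top B_\perp(\ell+\omega)-(\ell+\omega')^\top B_\perp(\ell+\omega')=O_P(\sqrt n).$$

Choose a $(k-1)$-dimensional subspace $E_0\subset E\cap w^\perp$. Write $z=z_0+\zeta$, where $\zeta\in E_0$ and $z_0$ is $B$-orthogonal to $E_0$. Given $z_0$, the vector $\zeta$ is Gaussian with covariance between $(1+\bar s)^{-1}I$ and $I$. By Chebyshev's inequality, for a suitable $c_0$ the event
$$\Omega=\{|\zeta|^2\ge c_0k,\ |\Delta|\le c_0k/2\}$$
has probability tending to one. On $\Omega$, set
$$z'=z_0+\Bigl(1+\frac{\Delta}{\zeta^\top B\zeta}\Bigr)^{1/2}\zeta,\qquad u'=z'+\ell+\omega'.$$
If the $k$th eigenvalue of $B$ vanishes, then $\Delta=0$; in that case take $z'=z$ and let $\Omega$ be the whole space.

By construction $w^\top u'=w^\top u$ and $u'^\top Bu'=u^\top Bu$, so $f(u',v)=f(u,v)$. Since $B\succeq I$ on $E$, we have $|z'-z|\le|\Delta|/|\zeta|=O(\sqrt k)$. For fixed $(\ell,\omega,\omega')$, the map $z\mapsto z'$ is injective on $\Omega$, with Jacobian
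$$(1+\Delta/\zeta^\top B\zeta)^{(k-3)/2}\ge2^{-k}.$$
The conditional density of $(z,\ell)$ given $\omega$ is at most $e^{O(k)}$. Changing variables from $z$ to $z'$ therefore gives
$$\mathbb E\Bigl[\mathbf 1_\Omega\,e^{f(u',v)}\varphi(z')\varphi(\ell)\,\frac{dQ_W}{dq}(\omega')\Bigr]\le e^{O(k)}Z(v).$$
By Markov's inequality and (D1),
$$\begin{aligned}f(u,v)-\log Z(v)&\le\tfrac12|z'+\ell|^2+\log\frac{dq}{dQ_W}(\omega')+O_P(k)\\&=\tfrac12|m_{W^\perp}|^2+\mathsf D_{\mathsf{kl}}(q\|Q_W)+o_P(n).\end{aligned}$$
By (B.1), (D3) and (D1), the left side equals $\mathsf D_{\mathsf{kl}}(P\|Q)+o_P(n)$. Since $Q$ is a product over $W^\perp\oplus W$,
$$\mathsf D_{\mathsf{kl}}(P\|Q)\ge\tfrac12|m_{W^\perp}|^2+\mathsf D_{\mathsf{kl}}(P_W\|Q_W).$$
The claim now follows from (B.2).

*Step 3: identifying $B$.* The precision $\Lambda$ of $q$ is the compression of $I+\lambda B_\perp$ to $W$. By Step 2 and (D2), $\Lambda\approx\operatorname{Cov}(P_W)^{-1}$. Since $W$ has codimension $o(n)$ and $D^{-1}=I+S$, this gives $\lambda B\approx S$.

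Moreover, $\Lambda(m_W-m_q)$ is the projection of $(I+\lambda B_\perp)m$ onto $W$. The mean term in (D2) thus gives, uniformly over $e\in W$,
$$|e^\top(I+\lambda B_\perp)m|\le o(\sqrt n)\,(e^\top\Lambda e)^{1/2}. \tag{B.3}$$

*Step 4: identifying $A$.* Fix one sequence $\lambda_0$ with $\lambda_0B\approx S$. Any other choice of $v$ satisfying (B.1) yields $\lambda/\lambda_0\to1$, because $S\not\approx0$.

Let $\Pi$ project onto the eigenvectors of $\lambda_0B$ in $E^\perp$ with eigenvalue at most $\bar s+1$. Its corank is $o(n)$. Put
$$X=\Pi(I+\lambda_0B)\Sigma,\qquad Y=\Pi A.$$
Then $X$ is bounded and $X\approx A^*$. Every $e\in\operatorname{range}\Pi\cap w^\perp$ lies in $W$ and satisfies $e^\top\Lambda e\le C|e|^2$. Hence (B.3) gives
$$|Xv-\lambda'Yv|=o(\sqrt n)\quad\text{for some scalar }\lambda'. \tag{B.4}$$

Rescale $A$ so that the $k$th singular value of $Y$ is $1$, unless it vanishes. Let $\Pi'$ remove the $k$ leading left singular directions of $Y$, so that $\|\Pi'Y\|\le1$. We may choose $v$ to satisfy (B.1) and also so that
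$$|\Pi'Xv|^2,\qquad\langle\Pi'Xv,\Pi'Yv\rangle,\qquad|\Pi'Yv|^2$$
are within $O(\sqrt n)$ of their means.

If that singular value is $1$, we may further require $|Yv|^2\ge k/2$, and then (B.4) gives $\lambda'^2=O(n/k)$. If it vanishes, then $\Pi'Y=0$. In either case,
$$\|\Pi'(X-\lambda'Y)\|_F^2=o(n)+O(n^{3/2}/k)=o(n).$$
Therefore $\lambda'A\approx A^*$. ∎

**Proof of Theorem 4.1.** If $\mathsf J_u=o(n)$ along a subsequence, Proposition B.1 gives $\lambda G^\top G\approx S$. Hence $n_e\ge\alpha_1n-o(n)$, which proves the one-sided claim.

Suppose that $\mathsf J_{\mathsf{cond}}=o(n)$ along a subsequence. Apply the proposition to both conditionals and rescale $G,H$. For some scalars $\kappa\neq0$,
$$G^\top G\approx S,\qquad H^\top H\approx S,\qquad\kappa^{-1}G^\top H\approx A^*. \tag{B.5}$$
All but $o(n)$ singular values of $G^\top H$ are at most $\bar s+1$. Since $A^*\not\approx0$, it follows that $\kappa$ is bounded. Hence
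$$\begin{bmatrix}G&H\end{bmatrix}^\top\begin{bmatrix}G&H\end{bmatrix}\approx\begin{bmatrix}S&\kappa A^*\\\kappa A^*&S\end{bmatrix}.$$
The right side has eigenvalues $s_i\pm\kappa s_i/\sigma_i$. Pass to any subsequence on which $|\kappa|\to\kappa_\infty$. The left side is positive semidefinite, so the common limiting spectrum has no negative part. This forces
$$\kappa_\infty\le\sigma_*. \tag{B.6}$$
The left side also has rank at most $n_e$. Counting the positive part of the limiting spectrum gives
$$\liminf n_e/n\ge2\alpha_1-\pi(\{\kappa_\infty\}\setminus\{0\})\ge\alpha_2.\qquad∎$$

For Remark 4.3, the squared-distance tilting has conditional precision $I+G^\top G$ and conditional mean $(I+G^\top G)^{-1}G^\top Hv$. If $\mathsf J_{\mathsf{cond}}=o(n)$, then (D2) gives (B.5) with $\kappa=1$. This contradicts (B.6).

**Lemma B.2.** Let $(u,v)\sim\mu$. On the same probability space, let $(u',v')$ have a centered Gaussian law $\mu'$ whose covariance and inverse covariance are bounded. Suppose either that $\mathsf J_{\mathsf{joint}}=o(n)$, or that $\mathsf J_u=o(n)$ and $v'=v$. Then
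$$f(u',v')-f(u,v)\le\mathsf D_{\mathsf{kl}}(\mu'\|\mu_u\otimes\mu_v)-\mathcal I+o_P(n).$$

*Proof.* Let $Z$ be the joint normalizing constant in the first case, and $Z(v)$ in the second. By (D3) and (D1), $f(u,v)-\log Z=\mathcal I+o_P(n)$. The same facts give
$$f(u',v')-\log Z\le\log\frac{d\mu'}{d(\mu_u\otimes\mu_v)}(u',v')+O_P(1)=\mathsf D_{\mathsf{kl}}(\mu'\|\mu_u\otimes\mu_v)+o_P(n).$$
Subtracting proves the lemma. ∎

**Proof of Theorem 4.2.** Rescale as in (B.5), and for now let $\kappa$ be the scalar appearing there. Put $A=\kappa^{-1}G^\top H$, $B=G^\top G$ and $\theta=\kappa/\tau$. Then
$$f=\theta a/\sqrt{bc},\qquad a=u^\top Av,\quad b=u^\top Bu,\quad c=|Hv|^2 .$$
We must exclude large low-rank parts of these matrices, which $\approx$ does not detect.

For a small fixed $\delta>0$ and matrices with $\|M_1\|,\|M_2\|\le1$, take
$$u'=u+\delta M_1(u-\Sigma v)+\delta M_2v.$$
Primes denote evaluation at $(u',v)$. Define
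$$\dot a(X)=\operatorname{Tr}(M_2^\top X),\qquad\dot b(X)=2\operatorname{Tr}\bigl(X(M_1D+M_2\Sigma)\bigr).$$
The law of $(u',v)$ has divergence $O(\delta^2n)$ from $\mu$. So (2.1) and Lemma B.2 give
$$f'-f\le\delta\bigl(\dot a(A^*)-\tfrac12\dot b(S)\bigr)+O(\delta^2n)+o_P(n). \tag{B.7}$$

*Step 1: concentration.* Choose a projection $\Pi$ of corank $o(n)$ with $\|\Pi(A-A^*)\|+\|\Pi(B-S)\|=o(1)$, and take $M_j=t_j\Pi$. By (D1),
$$a'-a=\delta\dot a(A^*)+o_P(n),\qquad b'-b=\delta\dot b(S)+O(\delta^2n)+o_P(n).$$
Here
$$\dot a(A^*)=t_2\operatorname{Tr}A^*+o(n),\qquad\dot b(S)=2t_1\operatorname{Tr}\Sigma^2+2t_2\operatorname{Tr}(S\Sigma)+o(n).$$
For some $c_0>0$, we can therefore arrange $(\dot a(A^*),\dot b(S))=c_0n(\epsilon_1,\epsilon_2)+o(n)$ for each of $(\epsilon_1,\epsilon_2)=(\pm1,0),(0,\pm1)$.

Since $B\approx S$, the ratio $b/n$ exceeds a positive constant with probability tending to one. Put $g_1=\theta/\sqrt{bc}$ and $g_2=f/b$. Then
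$$f'-f=g_1(a'-a)(1+O(\delta))-\tfrac12g_2(b'-b)(1+O(\delta)).$$
By (B.7), with probability tending to one,
$$\epsilon_1(g_1-1)-\tfrac12\epsilon_2(g_2-1)\le C\delta(1+|g_1|+|g_2|)$$
for all four choices. As $\delta$ is arbitrary, $g_1,g_2\to1$ in probability. The other conditional gives $f/c\to1$.

It follows that $\theta\ge c_0n$, and that $a,b,c,f$ all equal $\theta(1+o_P(1))$. By (D1), the convergence of $a/\theta$ and $b/\theta$ also holds in $L^2$. Thus
$$\operatorname{Tr}B=\theta+o(\theta),\qquad\|A\|_F+\|B\|_F=o(\theta).$$
Consequently, for arbitrary $M_1,M_2$, the variables $a',b'$ lie within $o_P(\theta)$ of their means.

*Step 2: trace norms.* Take $M_2=0$ and $M_1=(1+\bar s)^{-1}\operatorname{sign}(S-B)D^{-1}$. Then
$$f'-f=-\tfrac\delta2\dot b(B)+O(\delta^2\theta)+o_P(\theta).$$
By (B.7), $\|B-S\|_1\le C\delta\theta+o(\theta)$. Hence $\|B-S\|_1=o(\theta)$, and so $\theta/T\to1$. The same argument treats $H^\top H$.

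Next take $M_1=0$, and let $M_2$ be the polar factor of $A-A^*$. Then
$$f'-f=\delta\dot a(A)(1+O(\delta))-\tfrac\delta2\dot b(S)+O(\delta^2n)+o_P(n).$$
Here $\dot a(A)=\|A-A^*\|_1+\dot a(A^*)$ and $\dot a(A^*)=O(n)$. Thus (B.7) gives $\|A-A^*\|_1\le C\delta n+o(n)$ for every small $\delta$.

Finally, $\theta/T\to1$ says that $\kappa/(\tau T)\to1$, so $\kappa$ may be replaced by $\tau T$. The cosine of a matched pair is $\tau f=\tau T(1+o_P(1))$, and (B.6) gives the last claim. ∎

## Appendix C: Proofs for the Joint Loss

The factorization in Section 5 shows that $R(x)=\infty$ whenever $d_x\le0$ on $\operatorname{supp}\pi$.

**Proof of Proposition 5.3.** For part 1, the preceding observation lets us assume $x<1/\sigma_*$. If $\sigma_*$ is the only nonzero support point, maximizing the quadratic bracket gives $R(x)=-\frac{\alpha_1}2\log(1-\sigma_*^2x^2)$. This function is convex, with tangent $\iota+t(x-1)$ at $x=1$.

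Suppose instead that $\bar s\le\min(1/5,\sigma_*)$. Then $\lambda=x$ is admissible, since $xd_x\le(1+s)/4$. Put $z=s(x-1)\le1$. The bracket divided by $1+s$ equals
$$1+(x^2-1)s\,\frac{1+x^2s}{1+s}\ \ge\ 1+(x^2-1)s\ \ge\ 1+2z+5z^2\ \ge\ e^{2z}.$$
Taking logarithms and integrating proves stability.

For part 2, take $x=1/(2\sigma_0)$. Then $d_x(\sigma_0)\ge\sigma_0/2$, so every admissible $\lambda$ has $\lambda x\le\sigma_0^{-2}$. By Jensen's inequality,
$$R(x)\le\int\log(1+s/\sigma_0^2)\,d\pi\le\log(1+t/\sigma_0^2)<t(x-1).\qquad∎$$

**Proof of Theorem 5.2.**

*The stable case.* Here $\sigma_*>0$ by Proposition 5.3. Write $f^*=TX$ with $X=a/\sqrt{bc}$, where now $a=u^\top A^*v$, $b=u^\top Su$ and $c=v^\top Sv$. Then $|X|\le1/\sigma_*$. We bound the upper tail of $X$ under $\mu_u\otimes\mu_v$.

Fix $x>x'>0$. Each of $b,c$ has mean $O(n)$ and dominates a fixed multiple of a squared Gaussian. So the event $|\log(c/b)|>n^2$ has probability at most $e^{-c_0n^2}$. Off this event, some $\rho$ in a deterministic geometric grid of $O(n^2)$ points satisfies $x'(\rho b+c/\rho)/2\le x\sqrt{bc}$.

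Let $\lambda$ be admissible for $x'$. Markov's inequality and $\rho+\rho^{-1}\ge2$ give
$$\begin{aligned}\mathbb P\Bigl(a\ge\tfrac{x'}2(\rho b+c/\rho)\Bigr)&\le\prod_i\bigl[(1+\lambda x's_i\rho)(1+\lambda x's_i/\rho)-\lambda^2s_i(1+s_i)\bigr]^{-1/2}\\&\le e^{-n\psi_{x'}(\lambda)+o(n)}.\end{aligned}$$
Sum over the grid, optimize over $\lambda$, use stability, and let $x'\uparrow x$. This gives
$$\limsup n^{-1}\log\mathbb P(X\ge x)\le-\iota-t(x-1).$$
Partition $[0,1/\sigma_*]$ into short intervals, and note that $t\ge\iota$. It follows that $\log\mathbb Ee^{TX}\le n(t-\iota)+o(n)$. By (A.3),
$$\mathsf J_{\mathsf{joint}}(f^*)=\mathcal I-\mathbb E_\mu f^*+\log\mathbb Ee^{TX}=o(n).$$

*The unstable case.* Fix $x$ with $R(x)<\iota+t(x-1)$. Suppose that cosine tiltings achieve $\mathsf J_{\mathsf{joint}}=o(n)$ along a subsequence. By (2.2), Theorem 4.2 applies.

Let $\Gamma(\sigma)$ be a continuous field of positive definite $2\times2$ matrices on $\operatorname{supp}\pi$, with equal diagonal entries. Draw independent pairs $(u_i',v_i')\sim\mathcal N(0,\Gamma(\sigma_i))$, and put
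$$\bar a=\int\frac s\sigma\,\Gamma_{12}\,d\pi,\qquad\bar b=\int s\,\Gamma_{11}\,d\pi,\qquad\bar K=\frac12\int(\operatorname{Tr}\Gamma-2-\log\det\Gamma)\,d\pi .$$
The trace-norm estimates and (D1) give $f(u',v')=nt\,\bar a/\bar b+o_P(n)$ and $f(u,v)=nt+o_P(n)$. By Lemma B.2,
$$\iota+t(\bar a/\bar b-1)\le\bar K .$$
For a contradiction, it suffices to find fields with $\bar a=x\bar b$ and $\bar K\le R(x)+\varepsilon$, for arbitrary $\varepsilon>0$.

For admissible $\lambda$, take
$$\Gamma_\lambda=\begin{bmatrix}1+\lambda xs&-\lambda s/\sigma\\-\lambda s/\sigma&1+\lambda xs\end{bmatrix}^{-1}.$$
This is the covariance of the standard Gaussian in $(u,v)\in\mathbb R^2$ tilted by $\exp\bigl(\lambda[(s/\sigma)uv-xs(u^2+v^2)/2]\bigr)$. Differentiating its normalizing constant gives
$$\bar a-x\bar b=-\psi_x'(\lambda),\qquad\bar K=\psi_x(\lambda)-\lambda\psi_x'(\lambda).$$
Since $R(x)<\infty$, the number $d^*=\max_{\operatorname{supp}\pi}d_x$ is positive, and the admissible interval is $[0,1/d^*)$. The function $\psi_x$ is concave, with $\psi_x'(0)=xt>0$. If $\psi_x'$ vanishes somewhere, the corresponding $\Gamma_\lambda$ has the required properties.

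Otherwise $0<\psi_x'\le xt$ throughout the interval. For $0<\eta<d^*$, choose a continuous $\chi\ge0$, supported where $d_x\ge d^*-\eta$, with $\int\chi d_x\,d\pi=\psi_x'(\lambda)$. Add $\chi$ to all four entries of $\Gamma_\lambda$. This makes $\bar a=x\bar b$ and does not decrease the determinant. Hence
$$\bar K\le\psi_x(\lambda)-\lambda\psi_x'(\lambda)+\int\chi\,d\pi\le R(x)+xt\Bigl(\frac1{d^*-\eta}-\lambda\Bigr).$$
Letting $\lambda\uparrow1/d^*$ and $\eta\downarrow0$ completes the proof. ∎

## Appendix D: Useful Identities

**(D1) Quadratic forms.** For $z\sim\mathcal N(0,\Gamma)$ and symmetric $M$,
$$\operatorname{Var}(z^\top Mz+w^\top z)=2\|\Gamma^{1/2}M\Gamma^{1/2}\|_F^2+w^\top\Gamma w,\qquad\mathbb E|z^\top Mz|\le\|\Gamma\|\,\|M\|_1 .$$
Every polynomial $q$ of degree at most two in Gaussian variables satisfies $\|q\|_{L^4}\le3\|q\|_{L^2}$ [5, Chapter 5]. By the Paley–Zygmund inequality, a sequence of such polynomials that tends to zero in probability also does so in $L^2$.

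**(D2) Gaussian divergence.** If $\beta_j$ are the eigenvalues of $\Gamma^{1/2}\Lambda\Gamma^{1/2}$, then
$$2\,\mathsf D_{\mathsf{kl}}\bigl(\mathcal N(m,\Gamma)\,\|\,\mathcal N(m',\Lambda^{-1})\bigr)=\sum_j(\beta_j-1-\log\beta_j)+(m-m')^\top\Lambda(m-m').$$

**(D3) Likelihood ratios.** For equivalent probability measures $P,P'$, Markov's inequality gives $P(\log(dP'/dP)>K)\le e^{-K}$. Consequently $\mathbb E_P|\log(dP/dP')|\le\mathsf D_{\mathsf{kl}}(P\|P')+2$. By data processing, every event $\Omega$ satisfies
$$P(\Omega)\log\frac1{P'(\Omega)}\le\mathsf D_{\mathsf{kl}}(P\|P')+\log2 .$$
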